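# Unimprovable initial guesses and the limits of local amplification in block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sparse symmetric block model with two blocks, edge probabilities $a/n$ and $b/n$, and mean degree $d=(a+b)/2$. The optimal algorithm of Mossel, Neeman and Sly amplifies a better-than-random guess by local belief propagation, but it recomputes the guess with each neighborhood deleted. We show that some such precaution is necessary. For all $a,b>0$ with $(a-b)^2>2(a+b)$, there is a polynomial-time guess that is better than random, looks locally like independent coin flips, and cannot be improved by any local rule of radius up to $\log n/(30\log d)$.

We also find the accuracy above which every guess can be amplified. As $(a-b)^2/(a+b)$ and $\min\{a,b\}$ grow, it is
$$\frac12+(1+o(1))\,\frac{2}{|a-b|}\sqrt{\frac{ab}{\pi(a+b)}}.$$
Above this level, a single rule of constant radius brings every guess arbitrarily close to optimal accuracy. Just below it there is a guess, computed from the graph although not necessarily efficiently, that no rule of the logarithmic radius above can lift over the threshold.

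## 1. Introduction

### 1.1. Amplifying a guess

In the sparse block model, $n$ vertices receive independent fair signs. Two vertices are joined with probability $a/n$ if their signs agree and $b/n$ otherwise. The signs can be estimated better than at random exactly when $(a-b)^2>2(a+b)$ [9, 10, 12].

Mossel, Neeman and Sly [11] showed how to turn such an estimate into one of optimal accuracy when $(a-b)^2/(a+b)$ is large, and Yu and Polyanskiy [14] removed that restriction. To label a vertex, the algorithm deletes a ball around it and runs a black-box estimator on the rest of the graph. It then runs belief propagation (BP) inside the ball. The deletion makes the errors of the black box independent of the ball. Similar leave-one-out and sample-splitting steps appear in other refinement algorithms [1, 7].

One may suspect that the deletion is needed only for the proof, and [11, Section 2.8] suggests that one global run of BP should do equally well. This leads to the following question.

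*If a black box is run once, on the whole graph, can its output always be amplified locally?*

For some particular guesses the answer is yes. Local BP is optimal if the errors in the guess are independent of each other and of the graph [13, 14]. Hopkins, Hua, Mohanty, Rajaraman and Steurer [2] recently proved that BP is optimal when started from the second nonbacktracking eigenvector. They point out that their argument needs control over the locations of the errors, which a general black box does not provide.

For arbitrary guesses, the closest result that we know is due to Lu and Zhou [8, Theorem 4.1 and the remark after it]. At high signal-to-noise ratio, they start from an advantage of order $\sqrt a/(a-b)$ and reach error $\exp(-c(a-b)^2/a)$ after $O(\log n)$ majority-type iterations.

In the negative direction, local algorithms cannot find the blocks without a guess [5], and adversarial changes to the leaves can defeat inference on a tree (see [3]). Neither fact settles our question, since a black box sees only the graph and must produce one labeling for all neighborhoods at once.

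### 1.2. Our results: Limits of local amplification

The answer is no throughout the detectable regime. Informally, our results are as follows.

**Theorem 1.1.** *If $a,b>0$ and $(a-b)^2>2(a+b)$, then some polynomial-time algorithm produces a better-than-random, suboptimal guess whose accuracy no local rule of radius $\log n/(30\log d)$ can increase by more than $o(1)$.*

This radius is larger than the one used in [11]. The theorem covers that many iterations of BP (without a global field term), however the initial messages are derived from the guess within that radius. Thus the accuracy guarantee of the black box does not by itself justify skipping the deletion, although particular black boxes may have further properties that do.

The guess in Theorem 1.1 has only a small advantage. Our second result determines how large the advantage of a bad guess can be.

**Theorem 1.2.** *As $(a-b)^2/(a+b)$ and $\min\{a,b\}$ tend to infinity, the advantage over $1/2$ that guarantees local amplification to near-optimal accuracy, for black boxes of unrestricted running time, is asymptotic to*
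$$\frac{2}{|a-b|}\sqrt{\frac{ab}{\pi(a+b)}}.$$

For comparable $a$ and $b$, the order of magnitude in the sufficient condition is that of [8]. What is new is the lower bound against all local rules, the matching constant, and the attainment of optimal accuracy from an arbitrary guess.

## 2. Definitions and main results

### 2.1. The block model

Fix $a,b>0$, which all algorithms may use, and put
$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b}.$$
We assume throughout that $\theta^2d>1$. The labels $\sigma\in\{\pm1\}^n$ are uniform, and each pair $uv$ is independently an edge of $G$ with probability $\frac dn(1+\theta\sigma_u\sigma_v)$. We write $B(v,r)$ for the ball of radius $r$ around $v$.

Inner products and norms are normalized:
$$\langle x,y\rangle=\frac1n\sum_vx_vy_v,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1n\sum_v|x_v|.$$
The *overlap* of a labeling $\tau$ is $\operatorname{ov}(\tau)=|\langle\tau,\sigma\rangle|$, and its *accuracy* is $(1+\operatorname{ov}(\tau))/2$. A *guess* is a labeling computed from $G$ and independent private randomness.

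### 2.2. Broadcasting on trees

Let $T$ be a Galton–Watson tree with root $\rho$ and $\operatorname{Pois}(d)$ offspring. In the broadcast process with parameter $\theta$, the sign $\sigma_\rho$ is fair, and each child $v$ of $u$ independently receives a sign with mean $\theta\sigma_u$. We call signs $\xi_v$ *$s$-noisy labels* if, given everything else, they are independent with means $s\sigma_v$.

Let $p_T=p_T(a,b)$ be the limit, as $k\to\infty$, of the optimal probability of guessing $\sigma_\rho$ from the tree and the labels at level $k$. No guess on $G$ has asymptotic accuracy above $p_T$ [10, 11].

The sum of the labels at level $k$, divided by $(\theta d)^k$, has conditional mean $\sigma_\rho$ and conditional variance $\sum_{j=1}^k(\theta^2d)^{-j}$. Chebyshev's inequality therefore gives
$$1-p_T\le\frac1{\theta^2d-1}.\tag{2.1}$$

**Theorem 2.1** (Weak recovery [9, 12]). *If $\theta^2d>1$, there are $c_0>0$ and a polynomial-time guess whose overlap is a.a.s. at least $c_0$.*

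**Theorem 2.2** (Robust reconstruction and optimal recovery [11]). *Suppose that $\theta^2d$ exceeds a sufficiently large absolute constant. For every $s\in(0,1]$, the optimal probability of guessing $\sigma_\rho$ from $s$-noisy labels at level $k$ tends to $p_T$. Moreover, some guess has accuracy $p_T-o(1)$ a.a.s.*

### 2.3. Local rules

**Definition 2.3** (Local rule). Attach fresh independent uniform variables to the vertices and directed edges of $G$. A *local rule of radius $r$* is a measurable $\{\pm1\}$-valued function $\Phi$ of a rooted graph marked with signs and with these variables. Its output $\Phi(G,\tau)$ gives each $v$ the value of $\Phi$ on $B(v,r)$, marked by $\tau$. A rule may depend on $n,a,b$, and its running time is unrestricted.

Set
$$R_n=\Big\lfloor\frac{\log n}{30\log d}\Big\rfloor .$$

**Definition 2.4** (Locally uniform guess). Let $\tau^\circ$ consist of independent fair signs. A guess $\tau$ is *locally uniform* if
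$$\langle\Phi_n(G,\tau),\mathbf 1\rangle-\langle\Phi_n(G,\tau^\circ),\mathbf 1\rangle\to0$$
in probability for every sequence of rules $\Phi_n$ of radius at most $R_n$.

In particular, both classes of a locally uniform guess have size $n/2+o(n)$, as is required of the black box in [11].

### 2.4. Our results

**Theorem 2.5** (An unimprovable guess). *For all $a,b>0$ with $\theta^2d>1$, there are $c>0$ and a locally uniform polynomial-time guess $\tau$ such that a.a.s.*
$$c\le\operatorname{ov}(\tau)\le\tfrac12(2p_T-1)+o(1).$$
*For every sequence of local rules $\Phi_n$ of radius at most $R_n$, a.a.s.*
$$\operatorname{ov}(\Phi_n(G,\tau))\le\operatorname{ov}(\tau)+o(1).$$

As in [11], running times count real arithmetic operations. For the second theorem, define
$$\kappa=(1-\theta^2)\theta^2d,\qquad m_*=\sqrt{\frac{2(1-\theta^2)}{\pi\theta^2d}}=\frac4{|a-b|}\sqrt{\frac{ab}{\pi(a+b)}}.$$
The number $\kappa$ is within a factor of two of $\min\{\theta^2d,a,b\}$.

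**Theorem 2.6** (The amplification threshold). *For every $\varepsilon\in(0,1)$ there is $K$ such that the following hold whenever $\kappa\ge K$.*

1. *There is a locally uniform guess $\tau$ with $\operatorname{ov}(\tau)\ge(1-\varepsilon)m_*$ a.a.s., such that every sequence of local rules of radius at most $R_n$ satisfies $\operatorname{ov}(\Phi_n(G,\tau))\le m_*$ a.a.s.*
2. *For every $\eta>0$ there is a local rule $\Phi$, not depending on $n$, with the following property. A.a.s., simultaneously for all labelings $\tau$ with $\operatorname{ov}(\tau)\ge(1+\varepsilon)m_*$, the accuracy of $\Phi(G,\tau)$ is at least $p_T-\eta$.*

We do not claim that the guess in part 1 can be computed in polynomial time.

### 2.5. Proof outline

We first construct labelings of the tree that are correlated with $\sigma$, although their entries are exactly independent. Section 3 does this at a sparse set of vertices, using only noisy labels far away. Section 4 does it at almost every vertex, using $\sigma$ and a second, much weaker broadcast process. Section 5 carries out both constructions on the graph, where $\sigma$ is unknown. Section 6 proves the matching positive result.

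The constant $m_*$ has a simple meaning. The average label of the neighbors of $v$, divided by $\theta$, differs from $\sigma_v$ by a nearly Gaussian error whose mean absolute value is about $m_*$. A guess with larger overlap must correlate with these averages, and local power iteration can exploit that correlation. A guess with smaller overlap can be correlated with the errors alone.

The letters $C$ and $c$ denote positive constants that may vary. They are absolute in Sections 4 and 6. Any requirement that $\kappa$ be large is imposed before $n\to\infty$. We will often use the identities
$$m_*=\sqrt{\frac2\pi}\,\frac{\sqrt\kappa}{\theta^2d}=\sqrt{\frac2\pi}\,\frac{1-\theta^2}{\sqrt\kappa}.\tag{2.2}$$

## 3. Opaque labelings on trees

For a finite set $S$ of vertices, write $\tau_S=\prod_{v\in S}\tau_v$.

**Definition 3.1** (Opaque labeling). A random labeling $\tau$ of $T$ is *opaque* if there is a $\sigma$-field $\mathcal T$ determining $T$ such that
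$$\mathbb E[\sigma_\rho\mid\mathcal T]=\mathbb E[\tau_\rho\mid\mathcal T]=0,\qquad \mathbb E[\sigma_\rho\tau_\rho\mid\mathcal T]\ge0,$$
and
$$\mathbb E[\tau_S\mid\mathcal T]=\mathbb E[\sigma_\rho\tau_S\mid\mathcal T]=0\quad\text{for every finite }S\not\subseteq\{\rho\}.\tag{3.1}$$

**Lemma 3.2.** *If $\tau$ is opaque, then given $T$ it consists of independent fair signs, and every local rule satisfies*
$$|\mathbb E[\sigma_\rho\Phi(T,\tau)_\rho]|\le\mathbb E[\sigma_\rho\tau_\rho].$$

*Proof.* Given $\mathcal T$, all nonconstant monomials in $\tau$ have mean zero, so $\tau$ is uniform on every finite ball $B$ around $\rho$. The monomials are then an orthonormal basis for functions of $(\tau_v)_{v\in B}$. Expanding in this basis,
$$\mathbb E[\sigma_\rho\mid\mathcal T,(\tau_v)_{v\in B}]=\mathbb E[\sigma_\rho\tau_\rho\mid\mathcal T]\,\tau_\rho .$$
Since $|\Phi|=1$, the claim follows. ∎

### 3.1. Estimates with known reliability

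Fix $s\in(0,1]$, an integer $k\ge1$, and $\gamma\in(0,1)$ small enough that $d'=(1-\gamma)^2d$ satisfies $\theta^2d'>1$. Independently *keep* each edge with probability $1-\gamma$, and put each vertex in a set $U$ with probability $\gamma$. Let $T'$ be the forest of kept edges on the vertices outside $U$. Let $\mathcal T$ be generated by $T$, $U$ and the kept edges.

Let $\xi$ be $s$-noisy labels. For $x\notin U$, put
$$W_x=(\theta d')^{-k}\sum_{y:\ \operatorname{dist}_{T'}(x,y)=k}\xi_y .$$
Set $K_0=2+1/(\theta^2d'-1)$ and $M=2K_0/s$. Let $h_x$ be $W_x/M$ truncated to $[-1,1]$, and let
$$r_x=\mathbb E[\sigma_xh_x\mid\mathcal T].$$
By symmetry, $\mathbb E[h_x\mid\mathcal T,\sigma_x]=r_x\sigma_x$.

Suppose that the component of $x$ in $T'$ is a $\operatorname{Pois}(d')$ Galton–Watson tree rooted at $x$. Then $\mathbb E[\sigma_xW_x]=s$, and the computation preceding (2.1) gives $\mathbb EW_x^2\le K_0$. Truncation changes a number $y$ by at most $y^2$, so for every $k$,
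$$\mathbb E r_x\ge\frac sM-\frac{K_0}{M^2}=\frac s{2M}.\tag{3.2}$$

### 3.2. The construction

Call $v\in U$ a *center* if it has exactly three neighbors $u_1,u_2,u_3$, all in $U$, and each $u_i$ has exactly three further neighbors $x_{i1},x_{i2},x_{i3}$, none in $U$. At a center, set
$$t_{ij}=\theta r_{x_{ij}},\qquad t=\prod_{i,j}t_{ij}.$$
If $t\ne0$, put $H_{ij}=h_{x_{ij}}/t_{ij}$ and
$$z_i=\tfrac12\,(H_{i1}+H_{i2}+H_{i3}-H_{i1}H_{i2}H_{i3}),$$
$$g=\theta^2(z_1+z_2+z_3)-(1+2\theta^2)z_1z_2z_3 .$$
Since $|t_{ij}|\le1$ and $|z_it_{i1}t_{i2}t_{i3}|\le2$, we have $|tg|\le30$. Using fresh randomness, let $\tau_v$ be a sign with mean
$$\operatorname{sgn}(\theta)\,t^2g/60.\tag{3.3}$$
If $v$ is not a center, or if $t=0$, let $\tau_v$ be a fresh fair sign.

**Proposition 3.3.** *This labeling is opaque, and $\mathbb E[\sigma_\rho\tau_\rho]$ is bounded below by a positive constant that does not depend on $k$.*

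*Proof.* Condition on $\mathcal T$ and consider a center $v$ with $t\ne0$. Deleting $v,u_1,u_2,u_3$ leaves nine *branches*, one containing each $x_{ij}$. Paths in $T'$ avoid $U$. Hence $H_{ij}$, and also $\tau_{v'}$ for every $v'$ in the branch of $x_{ij}$, depend only on variables in that branch.

Given the labels of the four deleted vertices, the branches are independent and $H_{ij}$ has mean $\sigma_{u_i}$. Now condition also on all variables in the branch of $x_{11}$. The mean of $z_1$ is
$$\tfrac12(H_{11}+2\sigma_{u_1}-H_{11})=\sigma_{u_1},$$
and the means of $z_2,z_3$ are $\sigma_{u_2},\sigma_{u_3}$. The conditional mean of $g$ is therefore
$$\bar g=\theta^2(\sigma_{u_1}+\sigma_{u_2}+\sigma_{u_3})-(1+2\theta^2)\sigma_{u_1}\sigma_{u_2}\sigma_{u_3}.$$
Given $\sigma_{u_1}$, each of $\sigma_{u_2},\sigma_{u_3}$ has mean $\theta^2\sigma_{u_1}$, and their product has mean $\theta^2$. Thus $\mathbb E[\bar g\mid\sigma_{u_1}]=0$. By the Markov property,
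$$\mathbb E[\tau_v\mid\mathcal T,\ \sigma_{u_1},\ \text{all variables in the branch of }x_{11}]=0.\tag{3.4}$$
The same holds for the other eight branches.

Let $S\not\subseteq\{\rho\}$ be finite. If $S$ contains a vertex carrying a fresh fair sign, (3.1) is immediate. Otherwise, let $v\in S$ be farthest from $\rho$. After renumbering, $\rho$ either equals $u_1$ or lies in the branch of $x_{11}$. Every center in one of the other branches is farther from $\rho$ than $v$ is, so $S\setminus\{v\}$ lies in the branch of $x_{11}$. Now (3.1) follows from (3.4).

Clearly $\sigma_\rho$ and $\tau_\rho$ have conditional mean zero. Also,
$$\mathbb E[\sigma_v\bar g]=3\theta^3-(1+2\theta^2)\theta^3=2\theta^3(1-\theta^2),$$
so that
$$\mathbb E[\sigma_\rho\tau_\rho\mid\mathcal T]=\tfrac1{30}|\theta|^3(1-\theta^2)\,t^2\,\mathbf 1\{\rho\text{ is a center}\}\ge0 .$$
The root is a center with a positive probability not depending on $k$. On that event, the nine values $r_{x_{ij}}$ are independent and satisfy (3.2). The conditional mean of $t^2$ is then at least $(\theta s/(2M))^{18}$. ∎

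## 4. Opaque labelings with the largest overlap

Fix $\varepsilon\in(0,1/10)$, and let $\kappa$ be sufficiently large in terms of $\varepsilon$. In this section $o(1)$ refers to $\kappa\to\infty$. Put
$$m=(1-4\varepsilon)m_*,\qquad q=-\frac{(1-\varepsilon)m}{\varepsilon},$$
and define $\lambda\in(-1,1)$ by
$$\frac{\lambda}{1-\lambda^2}=-\frac{m^2}{\varepsilon^2}\cdot\frac{\theta}{1-\theta^2}.\tag{4.1}$$
Then $|\lambda|\le1/(\varepsilon^2|\theta|d)$, so for large $\kappa$,
$$\lambda^2d<1.\tag{4.2}$$

Given $T$, let $\zeta$ be a broadcast process with parameter $\lambda$, independent of $\sigma$. We will let each vertex vote against the fluctuation in its neighbors' labels. This alone would leave a small correlation between adjacent votes, and the purpose of $\zeta$ is to cancel it exactly.

### 4.1. The vote at one vertex

**Lemma 4.1.** *Suppose $d/2\le D\le(1+\varepsilon)d$, and let $e_1,\dots,e_D$ be independent signs with mean $\theta$. There is a symmetric function $F_D$ with $|F_D|\le1-\varepsilon$ such that*
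$$\mathbb E[F_D(e)\mid e_1]=m-\frac{m\theta\,(e_1-\theta)}{(1-\varepsilon)(1-\theta^2)}.\tag{4.3}$$

*Proof.* Let $Z=\sum_i(e_i-\theta)$. Its summands are bounded by $2$, and its variance is $D(1-\theta^2)\ge\kappa/2$. By the central limit theorem, uniformly over $D\ge d/2$,
$$\mathbb E\operatorname{sgn}Z=o(1),\qquad \mathbb E|Z|=(1+o(1))\sqrt{2D(1-\theta^2)/\pi}.\tag{4.4}$$
Define
$$F_D=m-\ell\,(\operatorname{sgn}Z-\mathbb E\operatorname{sgn}Z),\qquad \ell=\frac{m\theta D}{(1-\varepsilon)\mathbb E|Z|}.$$
Then $\mathbb EF_D=m$. By exchangeability,
$$\mathbb E[F_D\cdot(e_1-\theta)]=-\frac{\ell\,\mathbb E|Z|}D=-\frac{m\theta}{1-\varepsilon}.$$
Since $e_1$ takes two values, these two identities give (4.3). Finally,
$$|\ell|\le(1+o(1))\frac{(1-4\varepsilon)\sqrt{1+\varepsilon}}{1-\varepsilon}\le1-2\varepsilon$$
and $m=o(1)$, so $|F_D|\le1-\varepsilon$. ∎

### 4.2. The construction

For every ordered pair $(v,u)$ of neighbors, draw a sign $\omega_{vu}$, independently given $(T,\sigma,\zeta)$, with mean
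$$\theta\sigma_v+(1-\varepsilon)(\sigma_u-\theta\sigma_v)+q(\zeta_u-\lambda\zeta_v).\tag{4.5}$$
The first two terms together have absolute value at most $1-\varepsilon(1-|\theta|)$. By (2.2), $2|q|\le\varepsilon(1-|\theta|)$ for large $\kappa$. Thus (4.5) lies in $[-1,1]$.

Call $v$ *active* if its degree $D_v$ lies in $[d/2,(1+\varepsilon)d]$. For active $v$, use fresh randomness to draw a sign $\tau_v$ with mean
$$\sigma_vF_{D_v}\big((\sigma_v\omega_{vu})_{u\sim v}\big)+\varepsilon\zeta_v .\tag{4.6}$$
All other vertices receive fresh fair signs.

**Proposition 4.2.** *This labeling is opaque, and $\mathbb E[\sigma_\rho\tau_\rho]=m\Pr(\rho\text{ is active})$.*

*Proof.* Condition on $T$ and fix an edge $uv$. Let $\mathcal H$ be generated by all $\sigma_x,\zeta_x,\tau_x,\omega_{xy}$ for which $x$ lies on $u$'s side of this edge. We claim that
$$\mathbb E[\tau_v\mid\mathcal H]=0.\tag{4.7}$$

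We may assume that $v$ is active. Given $\mathcal H,\sigma_v,\zeta_v$ and $\omega_{vu}$, the signs $\sigma_v\omega_{vx}$ for the neighbors $x\ne u$ are independent with mean $\theta$. Apply (4.3), and then average over $\omega_{vu}$ using (4.5). This gives
$$\mathbb E[\tau_v\mid\mathcal H,\sigma_v,\zeta_v]=m\sigma_v+\varepsilon\zeta_v-\frac{m\theta}{1-\theta^2}(\sigma_u-\theta\sigma_v)-\frac{\varepsilon\lambda}{1-\lambda^2}(\zeta_u-\lambda\zeta_v),$$
where the last coefficient comes from (4.1). In terms of $\alpha=\sigma_v-\theta\sigma_u$ and $\beta=\zeta_v-\lambda\zeta_u$, the right-hand side equals
$$\Psi=\frac{m\alpha}{1-\theta^2}+\frac{\varepsilon\beta}{1-\lambda^2}.$$

Let $\mathcal H^-$ be generated by the same variables as $\mathcal H$, except for $\omega_{uv}$ and $\tau_u$. Given $\mathcal H^-$, the variables $\alpha$ and $\beta$ are independent and centered, with variances $1-\theta^2$ and $1-\lambda^2$. Hence $\mathbb E[\Psi\mid\mathcal H^-]=0$.

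By (4.5), the mean of $\omega_{uv}$ given $\mathcal H^-,\alpha,\beta$ is $\theta\sigma_u+(1-\varepsilon)\alpha+q\beta$. Therefore
$$\mathbb E[\Psi\omega_{uv}\mid\mathcal H^-]=(1-\varepsilon)m+\varepsilon q=0 .$$
Because $\omega_{uv}$ takes only two values, it follows that $\mathbb E[\Psi\mid\mathcal H^-,\omega_{uv}]=0$. The sign $\tau_u$ is generated from $\mathcal H^-$, $\omega_{uv}$ and fresh randomness, so (4.7) holds.

Given a finite $S\not\subseteq\{\rho\}$, let $v\in S$ be farthest from $\rho$ and let $u$ be its parent. Both $\sigma_\rho$ and $\tau_{S\setminus\{v\}}$ are $\mathcal H$-measurable, so (4.7) gives (3.1). Finally, at an active root, (4.6) gives $\mathbb E[\tau_\rho\mid\sigma_\rho,\zeta_\rho]=m\sigma_\rho+\varepsilon\zeta_\rho$. This proves the remaining assertions. ∎

## 5. From trees to graphs

### 5.1. Coupling neighborhoods

Let $o,o'$ be independent uniform vertices. We use the two-ball form of the standard coupling from [10, Section 4].

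**Lemma 5.1.** *Let $r\le3R_n+10$. A.a.s., $B(o,r)$ and $B(o',r)$ are disjoint trees with at most $n^{1/8}$ vertices each. Their labeled law is within $o(1)$ in total variation of two independent copies of the first $r$ levels of $(T,\sigma)$.*

*The same holds, with the corresponding labeled tree, for any block model with a fixed number of equally likely labels, each having mean degree $d$.*

*Proof.* The expected size of each ball is $O(d^r)=O(n^{1/10})$. A.a.s., the label frequencies are within $n^{-1/3}$ of their means. Explore both balls breadth first, stopping if more than $2n^{1/8}$ vertices are found. At each step, the numbers of new neighbors of each label are within $O(n^{-1/3})$ in total variation of the appropriate independent Poisson variables. The probability of any additional edge between explored vertices is $O(n^{-3/4})$. The sum of these errors is $o(1)$. ∎

Independent marks may be added to vertices and edges. By Chebyshev's inequality, the average over $v$ of any uniformly bounded function of the marked ball $B(v,r)$ then differs from its tree expectation by $o(1)$ in probability. The same second moment argument, together with Lemma 3.2, gives the following.

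**Lemma 5.2.** *Suppose that $B(o,R_n)$ and $B(o',R_n)$, marked by $(\sigma,\tau)$, are within $o(1)$ in total variation of the first $R_n$ levels of two independent copies of an opaque labeled tree. The law of this tree may depend on $n$; let $\mu_n=\mathbb E[\sigma_\rho\tau_\rho]$.*

*Then $\tau$ is locally uniform and $\langle\tau,\sigma\rangle=\mu_n+o(1)$ a.a.s. Every sequence of rules of radius at most $R_n$ a.a.s. satisfies $|\langle\Phi_n(G,\tau),\sigma\rangle|\le\mu_n+o(1)$.*

### 5.2. Producing noisy labels

We use a form of graph splitting. Keep each edge of $G$ independently with probability $1-\gamma$, and call the resulting graph $G_1$. It is a block model with parameters $(1-\gamma)a$ and $(1-\gamma)b$. Turn each remaining edge into an *arc* with a uniformly random direction.

Given $\psi\in[-1,1]^n$, define *hints* $\xi(\psi)$ as follows. Each vertex $y$ picks a uniform outgoing arc $y\to x$ and draws a sign $\xi_y$ with mean $\psi_x$. If it has no outgoing arc, it draws a fair sign.

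**Lemma 5.3.** *Suppose that $\psi$ is a function of $(G_1,\sigma)$ and independent randomness. Let $\mathcal B$ be empty, or let $\mathcal B=B(o,R_n+2)\cup B(o',R_n+2)$, with the balls taken in $G$. Condition on $\sigma,G_1,\psi$ and the graph $\mathcal B$.*

*A.a.s., for every set $N$ of at most $2n^{1/8}$ vertices outside $\mathcal B$, the hints on $N$ are within $O(n^{-1/5})$ in total variation of independent signs with means*
$$(1-e^{-\gamma d/2})\big(\langle\psi,\mathbf 1\rangle+\theta\langle\psi,\sigma\rangle\sigma_y\big),\qquad y\in N .$$

*Proof.* Given $\sigma,G_1,\psi$, the non-edges of $G_1$ carry arcs independently, and $y\to x$ has probability
$$\frac{\gamma d}{2n}(1+\theta\sigma_x\sigma_y)(1+O(1/n)).$$
Exploring $\mathcal B$ inspects only pairs that meet $\mathcal B$. A.a.s. we have $|\mathcal B|\le2n^{1/8}$ and $|\langle\sigma,\mathbf 1\rangle|\le n^{-1/3}$, and all degrees in $G_1$ are at most $\log n$.

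The probability of an arc from $N$ into $N\cup\mathcal B$ is $O(n^{-3/4})$. The other arcs leaving different vertices of $N$ are independent. Those leaving $y$ are within $O(n^{-1/3})$ in total variation of a $\operatorname{Pois}(\gamma d/2)$ number of independent endpoints, drawn with probabilities proportional to $1+\theta\sigma_x\sigma_y$. This gives the stated mean up to $O(n^{-1/3})$. Summing the errors over $N$ completes the proof. ∎

### 5.3. The polynomial-time guess

Take $\gamma$ as in Section 3.1, and let $c_0$ be the constant of Theorem 2.1 for $G_1$.

> **Algorithm 1** (An unimprovable guess)
>
> 1. Split $G$ into $G_1$ and arcs, and run the algorithm of Theorem 2.1 on $G_1$.
> 2. Subtract the mean from its output, divide by two, and multiply by a fair sign. Call the result $\psi^0$.
> 3. Compute $\hat\nu=\big|\frac{2}{\gamma d\theta n}\sum_{y\to x}\psi^0_x\psi^0_y\big|^{1/2}$.
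> 4. Draw the hints $\xi(\psi)$, where $\psi=\operatorname{sgn}(\theta)\min\{1,c_0/(4\hat\nu)\}\,\psi^0$.
> 5. Sample $U$ and apply the construction of Section 3 to $G$, with kept edges $G_1$, these hints, and
> $$k=2R_n+5,\qquad s=(1-e^{-\gamma d/2})|\theta|c_0/4.$$

In step 5, a center must have nine distinct vertices $x_{ij}$. If the $k$-ball of $x$ in $G_1\setminus U$ is a tree, we compute $r_x$ as if it carried a broadcast process with $s$-noisy labels. Otherwise we put $r_x=0$. The law of the integer sum defining $W_x$ can be found by convolving distributions from the leaves upward, so the algorithm takes polynomial time.

*Proof of Theorem 2.5.* Because of the fair sign in step 2, multiplying $\sigma$ by the sign of $\langle\psi^0,\sigma\rangle$ preserves the law of the labeled graph. We may thus assume that a.a.s.
$$\nu:=\langle\psi^0,\sigma\rangle\ge c_0/3 .$$
Since $\langle\psi^0,\mathbf 1\rangle=0$, the sum in step 3 has conditional mean $\frac12\gamma d\theta\nu^2n+O(1)$ and variance $O(n)$. Hence $\hat\nu=\nu+O(n^{-1/3})$ a.a.s.

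Let $N$ be the set of vertices whose hints are used to compute $\tau$ on $B(o,R_n)\cup B(o',R_n)$. It is determined by $G_1$, $U$ and $\mathcal B=B(o,R_n+2)\cup B(o',R_n+2)$, and it lies within distance $3R_n+7$ of $\{o,o'\}$. By Lemma 5.1, a.a.s. $|N|\le2n^{1/8}$ and the balls of this radius are disjoint trees. In that case, every vertex of $N$ is at distance at least $k-R_n-2=R_n+3$ from $\{o,o'\}$. So $N$ is disjoint from $\mathcal B$.

Replacing $\hat\nu$ by $\nu$ changes the hints on $N$ with probability $o(1)$. After this replacement, Lemma 5.3 lets us substitute genuine $s$-noisy labels for those hints, again at a cost of $o(1)$ in total variation. By Lemma 5.1 and Proposition 3.3, the hypothesis of Lemma 5.2 holds with $\mu_n$ bounded away from zero.

It remains to bound $\mu_n$ from above. The construction is still valid with $30$ in place of $60$ in (3.3), and it then has overlap $2\mu_n+o(1)$. No guess has asymptotic accuracy above $p_T$, so $2\mu_n\le2p_T-1+o(1)$. ∎

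### 5.4. Inventing a second partition

To use Section 4 on the graph, we need the extra labels $\zeta$. Let $\mathbf P$ denote the original block model. Let $\mathbf Q$ be the model in which $\sigma,\zeta$ are independent uniform labelings, and $uv$ is an edge with probability
$$\frac dn(1+\theta\sigma_u\sigma_v)(1+\lambda\zeta_u\zeta_v).$$
The labeled tree corresponding to $\mathbf Q$ is exactly the triple $(T,\sigma,\zeta)$ of Section 4.

**Lemma 5.4.** *If $\lambda^2d<1$, the laws of $(G,\sigma)$ under $\mathbf P$ and $\mathbf Q$ are mutually contiguous.*

The proof is a second moment calculation, given in the Appendix.

*Proof of Theorem 2.6, part 1.* Use the parameters of Section 4. Given $G$, sample $(\sigma',\zeta)$ from the conditional law of the two labelings under $\mathbf Q$. Define $\tau$ by (4.5) and (4.6), with $\sigma'$ in place of $\sigma$. This is a guess, since it uses only $G$ and private randomness.

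If $G$ is drawn from $\mathbf Q$, then $(G,\sigma',\zeta)$ has law $\mathbf Q$. Let $\mu=m\Pr(\rho\text{ is active})$. By Proposition 4.2 and Lemmas 5.1 and 5.2, $\tau$ is locally uniform and a.a.s.
$$\langle\tau,\sigma'\rangle=\mu+o(1),\qquad|\langle\Phi_n(G,\tau),\sigma'\rangle|\le\mu+o(1).\tag{5.1}$$
Contiguity is preserved when the same randomized procedure is applied under both laws. By (4.2) and Lemma 5.4, these conclusions therefore hold when $G$ is drawn from $\mathbf P$.

Next we compare $\sigma'$ with $\sigma$. Let $\hat\sigma$ be the optimal guess of Theorem 2.2. It has accuracy $p_T-o(1)$ with respect to $\sigma$ under $\mathbf P$, and hence also under $\mathbf Q$. So when $G$ is drawn from $\mathbf Q$, it has this accuracy with respect to $\sigma'$. By contiguity, the same is true when $G$ is drawn from $\mathbf P$.

The triangle inequality, (2.1) and (2.2) now show that, for large $\kappa$, a.a.s.
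$$\min_\pm\|\sigma\pm\sigma'\|_1\le4(1-p_T)+o(1)\le\varepsilon m_*/3 .$$
For large $\kappa$ we also have $m-\varepsilon m_*/3\le\mu\le m$. Thus (5.1) gives, a.a.s.,
$$\operatorname{ov}(\tau)\ge(1-5\varepsilon)m_*,\qquad \operatorname{ov}(\Phi_n(G,\tau))\le m_* .$$
Since $\varepsilon$ can be arbitrarily small, the claim follows. ∎

## 6. Amplification above the threshold

A polynomial in the adjacency matrix sends every sufficiently good guess to nearly the same vector, up to scale. This removes any harmful dependence between the guess and the held-out edges.

### 6.1. An eigenvector close to the labels

Let $A$ be the adjacency matrix obtained by deleting all edges at vertices of degree greater than $2d$. Put $w_v=d/D_v$ if the original degree $D_v$ lies in $[d/2,2d]$, and $w_v=0$ otherwise. Products of vectors are taken coordinatewise.

**Lemma 6.1.** *Let $\varepsilon>0$ and let $\kappa$ be sufficiently large. There is a vector $\varphi=\varphi(G,\sigma)$ with the following properties.*

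1. *A.a.s., $\|\varphi-\sigma\|\le1/2$ and $\|\sigma-w\varphi\|_1\le(1+\varepsilon)m_*$.*
2. *Let $\Pi$ be the orthogonal projection onto $\varphi$. For every $\delta>0$ there is a polynomial $f$, not depending on $n$, with $\|f(A)-\Pi\|_{\rm op}\le\delta$ a.a.s.*
3. *The empirical law of $(\sigma_v,\varphi_v)$ converges weakly in probability to a deterministic law that is invariant under negating both coordinates.*

Part 3 is in the spirit of the local description of the nonbacktracking eigenvector in [2].

*Proof.* We use the following consequence of [6, Theorem 2.1]. Consider a graph with independent edges whose largest edge probability is $\bar d/n$. Delete the edges at any $10n/\bar d$ or fewer vertices, in such a way that all remaining degrees are at most $2\bar d$. Then a.a.s. the resulting adjacency matrix is within $C\sqrt{\bar d}$ in operator norm of the original expected adjacency matrix.

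Here $\bar d=\max\{a,b\}\in[d,2d]$, and the fraction of vertices of degree above $2d$ is a.a.s. at most $Ce^{-cd}$. So a.a.s.
$$A=A_0+\Delta,\qquad A_0=\frac dn(\mathbf 1\mathbf 1^{\mathsf T}+\theta\sigma\sigma^{\mathsf T}),\qquad\|\Delta\|_{\rm op}\le C\sqrt d .$$
For $x,y\in\{\mathbf 1,\sigma\}$, the quantity $\langle x,\Delta y\rangle$ would be $o(1)$ without the deletion, by the law of large numbers. The deletion changes it by at most $Ce^{-cd}$. Hence $\|A_0\Delta y\|\le C$.

Put $z=A\sigma/(\theta d)$ and $z'=A\mathbf 1/d$. Then $\|z-\sigma\|$ and $\|z'-\mathbf 1\|$ are at most $C/\sqrt{\theta^2d}$. Up to an error of norm $o(1)$,
$$(A-\theta d)A\sigma=A_0\Delta\sigma+\Delta^2\sigma,$$
and similarly for $\mathbf 1$. Therefore
$$\|(A-\theta d)z\|\le C/|\theta|,\qquad\|(A-d)z'\|\le C.\tag{6.1}$$

It follows that $A$ has an eigenvalue in each of the intervals
$$I_1=[d-C,\,d+C],\qquad I_2=[\theta d-C/|\theta|,\,\theta d+C/|\theta|].$$
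By Weyl's inequality, at most two eigenvalues lie outside $I_0=[-C\sqrt d,C\sqrt d]$. For large $\kappa$, the distance between $I_0$ and $I_2$ is at least $|\theta|d/2$. Since $(1-\theta)|\theta|d\ge\kappa/2$, the distance from $I_1$ to $I_0\cup I_2$ is at least $\kappa/4$.

So the spectral projections $\Pi_1$ and $\Pi$ belonging to $I_1$ and $I_2$ have rank one. By the Weierstrass theorem on $I_0\cup I_1\cup I_2$, both can be approximated by fixed polynomials in $A$. Set $\varphi=\Pi z$.

By (6.1), $\|\Pi_1z'\|\ge1/2$. For a fixed polynomial $f$, the inner product $\langle f(A)z',z\rangle$ is the average of a bounded local function that is odd in $\sigma$. It tends to zero by Lemma 5.1. Thus $\langle\Pi_1z',z\rangle\to0$, and so $\|\Pi_1z\|\to0$. The component of $z$ belonging to $I_0$ has norm at most $C/(\theta^2d)$, again by (6.1). We conclude that
$$\|z-\varphi\|\le\frac C{\theta^2d}.\tag{6.2}$$
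This proves part 2 and the first bound in part 1.

Part 3 also follows. The vector $\varphi$ is approximated arbitrarily well by vectors $f(A)z$, which are local and odd in $\sigma$, and Lemma 5.1 applies to each of them.

Finally, outside a fraction $Ce^{-cd}$ of the vertices,
$$w_vz_v=\frac1{\theta D_v}\sum_{u\sim v}\sigma_u,$$
and $|w_vz_v|\le1/|\theta|\le\sqrt d$ everywhere. By Lemma 5.1, (4.4) and the concentration of $\operatorname{Pois}(d)$, a.a.s.
$$\|\sigma-wz\|_1\le(1+\varepsilon/2)m_*+Ce^{-cd}.$$
By (2.2), both $e^{-cd}$ and $1/(\theta^2d)$ are negligible compared with $m_*$ when $\kappa$ is large. Since $0\le w\le2$, (6.2) completes the proof. ∎

### 6.2. Continuity of the optimal accuracy

**Lemma 6.2.** *If $\theta^2d$ is sufficiently large, then*
$$\liminf_{\gamma\downarrow0}\,p_T((1-\gamma)a,(1-\gamma)b)\ge p_T(a,b).$$

*Proof.* Consider the tree with mean degree $(1-\gamma)d$, for small $\gamma$. By (2.1), each label at level $j$ can be estimated from arbitrarily deep labels in its own subtree, symmetrically and with success probability at least $3/4$. After adding noise, these estimates are $\frac12$-noisy labels for the first $j$ levels of the tree.

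Hence $p_T((1-\gamma)a,(1-\gamma)b)$ is at least the optimal accuracy from $\frac12$-noisy labels at level $j$. For fixed $j$, this accuracy is continuous in $\gamma$. At $\gamma=0$, it tends to $p_T(a,b)$ as $j\to\infty$ by Theorem 2.2. ∎

### 6.3. Putting it together

*Proof of Theorem 2.6, part 2.* The rule splits $G$ as in Section 5.2. From now on $A,w,\varphi,\Pi$ refer to $G_1$, while $m_*$ still refers to $G$. Apply Lemma 6.1 with $\varepsilon/4$. Choose $\gamma$ small enough that a.a.s. $\|\sigma-w\varphi\|_1\le(1+\varepsilon/2)m_*$, and also
$$p_T((1-\gamma)a,(1-\gamma)b)\ge p_T-\eta/4 .$$

If $\operatorname{ov}(\tau)\ge(1+\varepsilon)m_*$, then $|\langle w\tau,\varphi\rangle|\ge\varepsilon m_*/2$. Since $1/2\le\|\varphi\|\le3/2$, it follows that
$$\Pi(w\tau)=c_\tau\varphi,\qquad c_1:=\varepsilon m_*/5\le|c_\tau|\le4.\tag{6.3}$$
This holds simultaneously for all such $\tau$.

*An ideal input.* Let $(\sigma_\infty,\varphi_\infty)$ have the limit law from Lemma 6.1. Define
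$$\psi_v=\operatorname{sgn}(\varphi_v)\mathbf 1\{|\varphi_v|>t_n\},$$
where $t_n\to0$ so slowly that the fraction of vertices with $|\varphi_v|\le t_n$ tends to $\Pr(\varphi_\infty=0)$. Then
$$\langle\psi,\mathbf 1\rangle\to0,\qquad \langle\psi,\sigma\rangle\to s_0:=\mathbb E[\sigma_\infty\operatorname{sgn}\varphi_\infty].$$
The bound $\|\varphi-\sigma\|\le1/2$ gives $\Pr(\sigma_\infty\varphi_\infty\le0)\le1/4$, so $s_0\ge1/2$.

The vector $\psi$ is a function of $(G_1,\sigma)$. By Lemma 5.3 with $\mathcal B$ empty, the hints $\xi(\psi)$ on two random $G_1$-balls of fixed radius are asymptotically $s$-noisy labels, up to the global sign $\operatorname{sgn}\theta$. Here $s=(1-e^{-\gamma d/2})|\theta|s_0$.

Label each vertex by the optimal tree estimator based on the hints at $G_1$-distance $k$, breaking ties at random. By Theorem 2.2 and Lemma 5.1, some fixed $k$ gives accuracy at least $p_T-\eta/2$ a.a.s. The same holds for the input $-\psi$.

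*Computing the input from $\tau$.* Let $\delta>0$. Choose $t>0$ with $\Pr(0<|\varphi_\infty|\le t)<\delta/2$, and put $t'=c_1t/2$. Choose a polynomial $f$ with $\|f(A)-\Pi\|_{\rm op}\le t'\sqrt\delta/8$ a.a.s. Define
$$y=f(A)(w\tau),\qquad\psi^\tau_v=\operatorname{sgn}(y_v)\mathbf 1\{|y_v|>t'\}.$$
This computation has bounded radius and does not use $\sigma$.

By (6.3) and Markov's inequality, $|y_v-c_\tau\varphi_v|<t'/2$ at all but $\delta n/4$ vertices. At any of the remaining vertices, for large $n$, we have $\psi^\tau_v=\operatorname{sgn}(c_\tau)\psi_v$ unless $t_n<|\varphi_v|\le t$. Thus a.a.s., for every admissible $\tau$, the vector $\psi^\tau$ agrees with one of $\pm\psi$ outside a set of at most $\delta n$ vertices.

*The rule.* Let $\Phi$ compute $\psi^\tau$, draw the hints $\xi(\psi^\tau)$, and apply the depth-$k$ estimator. Use the same randomness as for the ideal inputs. The output can then differ from the corresponding ideal output only within $G$-distance $k+1$ of the exceptional set. For any $L$, the number of such vertices is at most
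$$L\delta n+\#\{v:|B(v,2k+2)|>L\}.$$
By Lemma 5.1, we can choose $L$ so that the second term is a.a.s. at most $\eta n/4$. Taking $\delta=\eta/(4L)$ gives accuracy at least $p_T-\eta$, simultaneously for all admissible $\tau$. ∎

## Appendix: Contiguity of the two models

We adapt the calculation that [10] uses to compare a block model with an Erdős–Rényi graph. It rests on the small subgraph conditioning theorem [4, Theorem 1], in the following form.

*Let $L=d\mathbf Q/d\mathbf P$. Suppose that counts $X_k$ converge jointly to independent Poisson variables, with means $\alpha_k$ under $\mathbf P$ and $\alpha_k(1+\delta_k)$ under $\mathbf Q$, where $\delta_k>-1$. If*
$$\mathbb E_{\mathbf P}L^2\to\exp\Big(\sum_k\alpha_k\delta_k^2\Big)<\infty,$$
*then the two laws are mutually contiguous.*

*Proof of Lemma 5.4.* For $k\ge3$, let $X_k$ count the $k$-cycles. A given $k$-cycle is present with probability $(d/n)^k(1+\theta^k)$ under $\mathbf P$, and with $1+\lambda^k$ times this probability under $\mathbf Q$. Vertex-disjoint cycles are independent, and tuples of distinct cycles that intersect contribute $O(1/n)$ to each factorial moment. So the Poisson limits hold with
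$$\alpha_k=\frac{d^k(1+\theta^k)}{2k},\qquad\delta_k=\lambda^k .$$

Write $p_{uv}=\frac dn(1+\theta\sigma_u\sigma_v)$ and $t=\lambda^2d<1$. Let $\chi$ be the coordinatewise product of two independent copies of $\zeta$. Summing over each possible edge gives
$$\mathbb E_{\mathbf P}L^2=\mathbb E_{\sigma,\chi}\prod_{u<v}\Big(1+\frac{\lambda^2p_{uv}}{1-p_{uv}}\chi_u\chi_v\Big).$$
Up to a uniform error $O(1/n)$, the logarithm of the product is
$$\lambda^2\sum_{u<v}p_{uv}\chi_u\chi_v+\lambda^2\sum_{u<v}p_{uv}^2\chi_u\chi_v-\frac{\lambda^4}2\sum_{u<v}p_{uv}^2 .$$
The last two terms are bounded, and their sum tends in probability to $-t^2(1+\theta^2)/4$. The first term equals
$$\frac t2(Z_1^2-1)+\frac{\theta t}2(Z_2^2-1),\qquad Z_1=\frac1{\sqrt n}\sum_v\chi_v,\quad Z_2=\frac1{\sqrt n}\sum_v\chi_v\sigma_v .$$
The variables $Z_1,Z_2$ are independent and asymptotically standard Gaussian. They satisfy $\mathbb Ee^{xZ_i^2/2}\le(1-x)^{-1/2}$ for $0\le x<1$, which gives uniform integrability. Hence
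$$\mathbb E_{\mathbf P}L^2\to\prod_{x\in\{t,\theta t\}}\frac{e^{-x/2-x^2/4}}{\sqrt{1-x}}=\exp\Big(\sum_{k\ge3}\frac{t^k(1+\theta^k)}{2k}\Big)=\exp\Big(\sum_{k\ge3}\alpha_k\delta_k^2\Big).\qquad∎$$
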